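\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Supp}{\mathsf{Supp}}
\newcommand{\um}{\underline{m}}
\newcommand{\ii}{\mathsf{i}}

\title{Large deviations for discrete $\beta$-ensembles without confinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider discrete $\beta$-ensembles whose state spaces fill out a line or a half-line, and ask what remains of the global large deviation principle when the potential is not even weakly confining. Throughout, the partition functions are assumed finite. For a fixed continuous potential $V$, we prove a large deviation principle on the space of probability measures whenever $\liminf_{|x|\to\infty}V(x)/\log(1+x^2)\ge 1$, although the energy may be unbounded below. If this lower limit, taken along the line or half-line, is $c\in[0,1)$ and $V$ is uniformly continuous, then a fraction $1-c$ of the particles escapes and a large deviation principle holds in the vague topology. For locally uniformly convergent potentials we classify all subsequential rate functions with no growth assumption, provided that $\beta$ is rational or the potentials have bounded oscillation on the lattice scale. As an application, we find the equilibrium measure of the discrete Cauchy ensemble in its saturated phase.
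\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}\label{Section1}
Global large deviation principles (LDPs) for log-gases are usually proved for potentials that are strong enough to hold the particles together. For the discrete $\beta$-ensembles of Borodin, Gorin and Guionnet \cite{BGG}, the weakest growth condition that we know of is the one used by Dimitrov and Zhang \cite{DZ}. These ensembles exist well beyond that condition, and this paper studies their large deviations there.

Section \ref{Section1.1} reviews the role of confinement for continuous log-gases. Section \ref{Section1.2} poses our question and states the results. We write
$$L(z)=\log(1+|z|^2),\qquad z\in\mathbb{C}.$$

\subsection{Continuous setting}\label{Section1.1}
The continuous log-gas with $\beta=2\theta>0$ and continuous potential $V$ has density proportional to $\prod_{i<j}|x_i-x_j|^{2\theta}\prod_i e^{-\theta NV(x_i)}$ on $\R^N$. Its empirical measure takes values in the space $\M(\R)$ of probability measures with the weak topology. When $V$ grows fast enough, it satisfies an LDP with speed $N^2$ and rate function $\theta(E_V-\inf E_V)$, where
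\begin{equation}\label{Energy}
E_V(\mu)=\iint\left(\log|x-y|^{-1}+\tfrac12V(x)+\tfrac12V(y)\right)\mu(dx)\mu(dy).
\end{equation}
This goes back to Ben Arous and Guionnet \cite{BG97}; see also \cite[Theorem 2.6.1]{AGZ}. For $\beta>1$, Hardy \cite{Hardy} reached the {\em weakly confining} potentials, which are those with
\begin{equation}\label{Weak}
\liminf_{|x|\to\infty}\,\big(V(x)-L(x)\big)>-\infty,
\end{equation}
and Bloom, Levenberg and Wielonsky \cite{BLW} extended his result to general reference measures. Condition (\ref{Weak}) makes the integrand in (\ref{Energy}) bounded below, and both the rate function and the proofs depend on this.

\subsection{Discrete setting and main results}\label{Section1.2}
Let $\theta=\beta/2>0$, $a_N\in\Z\cup\{-\infty\}$ and $b_N\in\Z\cup\{\infty\}$, with $a_N\le b_N$. Listing particles from left to right, we set
$$\mathbb{W}_N=\{(\ell_1,\dots,\ell_N):\ \ell_i=\lambda_i+(i-1)\theta,\ \lambda_i\in\Z,\ a_N\le\lambda_1\le\cdots\le\lambda_N\le b_N\}.$$
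The {\em discrete $\beta$-ensemble} with potential $V_N$ is the measure $\P_N(\ell)=W_N(\ell)/Z_N$ on $\mathbb{W}_N$, where
\begin{equation}\label{Weight}
W_N(\ell)=N^{-\theta N(N-1)}\prod_{i<j}Q_\theta(\ell_j-\ell_i)\prod_{i=1}^Ne^{-\theta NV_N(\ell_i/N)},\qquad Q_\theta(x)=\frac{\Gamma(x+1)\Gamma(x+\theta)}{\Gamma(x)\Gamma(x+1-\theta)},
\end{equation}
and $Z_N=\sum_{\ell}W_N(\ell)$. Its empirical measure is $\mu_N=N^{-1}\sum_i\delta_{\ell_i/N}$.

Large deviations for confined lattice log-gases were studied in \cite{Jo,Fe}, and for the measures (\ref{Weight}) in \cite{BGG,DD} and the recent monograph \cite{BoGG}. The result closest to ours is \cite[Theorem 1.3]{DZ}. It gives an LDP for $\mu_N$ when $V_N$ converges to a potential satisfying (\ref{Weak}), either uniformly on $\R$, or locally uniformly under a stronger uniform growth bound. Up to an additive constant, the rate function is $\theta E_V$, restricted to measures on the limiting interval with density at most $\theta^{-1}$.

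The same paper shows in \cite[Lemma 2.2]{DZ} that $Z_N<\infty$ if $\theta NV_N-(\theta_N'+(N-1)\theta)L$ is bounded below for some $\theta'_N>1/2$. For $V_N=V$ and $\theta>1/2$, this criterion is met for all $N$ exactly when
\begin{equation}\label{Sub}
\liminf_{|x|\to\infty}V(x)/L(x)\ge1,
\end{equation}
which is strictly weaker than (\ref{Weak}). For example, $V=L-\sqrt{L}$ satisfies (\ref{Sub}), but $E_V$ is unbounded below and $N^{-2}\log Z_N\to\infty$, see Corollary \ref{CorSub}. Moreover, if $a_N$ and $b_N$ are finite, then the ensemble exists for every potential, however fast $b_N-a_N$ grows. This leads to our question.

\smallskip
\begin{center}
{\em Does $\mu_N$ satisfy an LDP as soon as the ensembles exist, and what replaces the energy?}
\end{center}
\smallskip

Since particles may escape, we work in the space $\K$ of Borel measures on $\R$ of mass at most $1$. We give it the vague topology, in which it is compact and metrizable. For a closed interval $\Delta$, let $\sigma$ be $\theta^{-1}$ times Lebesgue measure on $\Delta$, and let $\K_\theta(\Delta)=\{\mu\in\K:\mu\le\sigma\}$. This set is closed. For $\mu\in\K_\theta(\Delta)$ and continuous $V$, put
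\begin{equation}\label{Pot}
U^\mu(z)=\int\log\frac{\sqrt{1+y^2}}{|z-y|}\,\mu(dy)\quad(z\in\mathbb{C}),\qquad\Phi_V^\mu(x)=2U^\mu(x)+V(x)\quad(x\in\R).
\end{equation}
These functions are finite and continuous by Lemma \ref{LemPot}. We call $\mu\in\K_\theta(\Delta)$ an {\em equilibrium measure} for $V$ on $\Delta$ if
\begin{equation}\label{Eq}
\Phi_V^\mu(x)\le\Phi_V^\mu(y)\quad\mbox{for all }x\in\Supp(\mu)\mbox{ and }y\in\Supp(\sigma-\mu).
\end{equation}
We do not require $\mu$ to have mass one or finite energy. With the convention $\sup\emptyset=0$, define
\begin{equation}\label{mV}
m_V=\sup\big\{t\in[0,1]:\ \{x\in\Delta:V(x)<tL(x)\}\mbox{ has finite Lebesgue measure}\big\}.
\end{equation}
Finally, for a finite signed measure $\eta$ set
\begin{equation}\label{Dir}
D(\eta)=\iint_{x<y}\left(\frac{\eta([x,y])}{y-x}\right)^2dx\,dy\in[0,\infty].
\end{equation}

\begin{theorem}\label{ThmEq}
Let $\theta>0$, let $\Delta$ be an unbounded closed interval, let $V:\R\to\R$ be continuous, and let $m\in[0,1]$.
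\begin{enumerate}
\item An equilibrium measure of mass $m$ for $V$ on $\Delta$ exists if and only if $m\le m_V$. It is then unique, and we denote it by $\mu_{V,m}$.
\item Suppose $m\le m_V$. Let $\Psi$ be $\Phi_V^{\mu_{V,m}}$ minus its supremum over $\Supp(\mu_{V,m})$, with $\Psi=0$ if $m=0$. Then
\begin{equation}\label{Rate}
I_{V,m}(\mu)=\begin{cases}\theta D(\mu-\mu_{V,m})+\theta\int\Psi\,d(\mu-\mu_{V,m})&\mbox{for }\mu\in\K_\theta(\Delta),\\ \infty&\mbox{otherwise,}\end{cases}
\end{equation}
is a well-defined convex good rate function on $\K$. It vanishes only at $\mu_{V,m}$, and it is infinite unless $\mu(\R)=m$.
\item Suppose $m\le m_V$. For each $f\in C_c(\R)$, the unique minimizer of $I_{V,m}(\mu)+\theta\int f\,d\mu$ is $\mu_{V+f,m}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $m=1$ and $V$ satisfying (\ref{Weak}), the constrained energy problem is solved in \cite[Theorem 1.1]{DZ}, which extends \cite{DS} and also uses the normalized potential in (\ref{Pot}). Constrained energy problems on noncompact sets are treated in \cite{Zo}, and families of equilibrium measures indexed by mass in \cite{BR}. Solutions of infinite energy are familiar in pluripotential theory \cite{GZ}. When all energies are finite, (\ref{Rate}) is the usual expansion of the energy around its minimizer, as in \cite{SS,BGG}. Here we take that expansion as the definition.
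\end{remark}

We next describe how the ensembles depend on $N$.

\medskip
{\bf \noindent Assumption 1.} We have $a_N/N\to a\in[-\infty,\infty)$ and $b_N/N\to b\in(-\infty,\infty]$, and the interval $\Delta=[a,b+\theta]\cap\R$ is unbounded. We write $\Delta_N=[a_N/N,b_N/N+\theta]\cap\R$.

\medskip
{\bf \noindent Assumption 2.} The functions $V_N:\R\to\R$ are continuous and converge to $V$ uniformly on compact sets, and $Z_N<\infty$ for all $N$.

\medskip
Bounded intervals are excluded only because growth plays no role for them. We measure the uniform growth of the sequence $V_N$ by
\begin{equation}\label{um}
\um=\sup\big\{t\in[0,1]:\mbox{ for some $R$, $V_N(x)\ge tL(x)$ whenever $N\ge R$, $x\in\Delta_N$, $|x|\ge R$}\big\}.
\end{equation}
Letting $N\to\infty$ in (\ref{um}) shows that $\um\le m_V$. Our first main result is the following.

\begin{theorem}\label{ThmMain}
Let $\theta>0$, let Assumptions 1 and 2 hold, and suppose that $\um=m_V=:m$. Then the laws of $\mu_N$ satisfy an LDP on $\K$ with speed $N^2$ and good rate function $I_{V,m}$. If $m=1$, the same LDP holds on $\M(\R)$. The equality $\um=m_V$ holds in each of the following cases.
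\begin{enumerate}
\item[(a)] $\um=1$. This is so if $V_N=V$ satisfies (\ref{Sub}).
\item[(b)] $V_N=V$ is uniformly continuous. Then $m$ is the point of $[0,1]$ closest to $\liminf V(x)/L(x)$, taken as $|x|\to\infty$ in $\Delta$.
\end{enumerate}
\end{theorem}

Both sets of hypotheses in \cite[Theorem 1.3]{DZ} imply $\um=1$. Thus case (a) contains that theorem for unbounded $\Delta$, and the two rate functions agree there by uniqueness. Case (a) also applies to $V=-2U^\rho$ for any probability measure $\rho\le\sigma$, however heavy its tails, by Lemma \ref{LemPot}. The rate function on $\K_\theta(\Delta)$ is then $\theta D(\,\cdot-\rho)$.

Our second main result makes no growth assumption. Under a mild regularity condition, it says that the behavior of $V_N$ near infinity affects the large deviations only through one number.

\begin{theorem}\label{ThmClass}
Let Assumptions 1 and 2 hold. Suppose that $\theta$ is rational, or that
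\begin{equation}\label{Osc}
\sup_N\ \sup_{|x-y|\le1/N}|V_N(x)-V_N(y)|<\infty.
\end{equation}
\begin{enumerate}
\item If $\E\mu_N$ converges vaguely along a subsequence, then its limit is $\mu_{V,m}$ for some $m\in[\um,m_V]$. Along this subsequence the laws of $\mu_N$ satisfy an LDP on $\K$ with speed $N^2$ and good rate function $I_{V,m}$.
\item Given $\theta$, $\Delta$ and $V$, every $m\in[0,m_V]$ occurs in (1), along the full sequence, for some $a_N,b_N,V_N$ satisfying Assumptions 1 and 2 and (\ref{Osc}).
\item Suppose in addition that
\begin{equation}\label{Slow}
\sup_N\ \sup_{|x-y|\le1+|x|/2}|V_N(x)-V_N(y)|<\infty.
\end{equation}
Then $m=\um$ occurs along some subsequence. Consequently, the laws of $\mu_N$ satisfy an LDP on $\M(\R)$ with speed $N^2$ and a good rate function if and only if $\um=1$.
\end{enumerate}
\end{theorem}

By compactness, every subsequence has a further subsequence as in part (1). In particular, under the hypotheses of Theorem \ref{ThmClass}, tightness of $\E\mu_N$ already implies the LDP with rate function $I_{V,1}$.

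\begin{remark}
For irrational $\theta$, condition (\ref{Osc}) cannot simply be dropped. Take $V(x)=x^2$ and $-a_N=b_N=\infty$. Only the leftmost particle can occupy the site $N^2$. Modify $V$ near $x=N$, changing the weight of no other site, so that $\P_N(\ell_1=N^2)=1/2$. Assumptions 1 and 2 still hold. By Theorem \ref{ThmMain} for the unmodified potential, the law of $\mu_N$ converges to the equal mixture of the point masses at $0$ and at $\mu_{V,1}$. Hence no $I_{V,m}$ is a subsequential rate function.
\end{remark}

The proofs in \cite{Hardy,DZ} find the asymptotics of $Z_N\P_N(\cdot)$ and of $Z_N$ separately on the scale $e^{N^2}$. This is not possible here, so we only estimate ratios of weights. Rearranging particles inside a compact set shows that every limit of $\mu_N$ is an equilibrium measure. Collapsing the innermost particles shows that its mass is at least $\um$. For $\um=1$, the latter is a direct exponential tightness estimate, of the kind that \cite[Remark 1.5]{Hardy} and \cite{DZ} had to avoid. To show that the mass is deterministic in Theorem \ref{ThmClass}, we exchange particles between two independent samples. This step is in the spirit of Sheffield's swapping of height functions \cite{Sh}.

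These arguments give a law of large numbers for every compactly supported perturbation of the potential. The LDP then follows from differentiability of the limiting free energy differences, a route taken by Berman \cite{Ber} for determinantal processes. When $\um<m_V$ and (\ref{Slow}) fails, we do not determine which values of $m$ occur for a given sequence $V_N$. We also make no claim about continuous log-gases, as the density bound is used throughout.

\subsection{Outline}
Section \ref{Section2} collects estimates on weights and potentials and proves Theorem \ref{ThmEq}. Section \ref{Section3.1} states four lemmas and deduces Theorems \ref{ThmMain} and \ref{ThmClass} from them. The lemmas are proved in Sections \ref{Section3.2}--\ref{Section3.4}. Section \ref{Section4} contains two applications. The first concerns discrete Cauchy ensembles and answers a question from \cite[Section 4.2]{DZ}. The second concerns the potentials $L-L^\alpha$.

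\section{Preliminary results}\label{Section2}

\subsection{Estimates for the weights}
For $\ell\in\mathbb{W}_N$ we write $x_i=\ell_i/N$ and $y_i=\lambda_i/N$, so that $0\le x_i-y_i\le\theta$. Let $\mu_\ell=N^{-1}\sum_i\delta_{x_i}$, and let $\tilde\mu_\ell\in\K_\theta(\Delta_N)$ have density $\theta^{-1}$ on the disjoint intervals $[x_i,x_i+\theta/N)$. The distribution functions of these two measures differ by at most $1/N$. For a compactly supported signed measure $\rho$ with bounded density, put
$$\En(\rho)=\iint\log|x-y|^{-1}\rho(dx)\rho(dy).$$

\begin{lemma}\label{LemW}
For $N\ge2$ and $\ell\in\mathbb{W}_N$, with implied constants depending only on $\theta$,
\begin{align}
\log W_N(\ell)&=-\theta N^2\Big(\En(\tilde\mu_\ell)+\int V_N\,d\mu_\ell\Big)+O(N\log N),\label{W1}\\
\log W_N(\ell)&=2\theta\sum_{i<j}\log(1+|y_i-y_j|)-\theta N\sum_iV_N(x_i)+O(N^2).\label{W2}
\end{align}
\end{lemma}
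\begin{proof}
By \cite[Lemma 2.1]{DZ}, which is quoted there from \cite{DD}, we have $|\log Q_\theta(d)-2\theta\log d|\le(1+\theta)^3/d$ for $d\ge\theta$. For such $d$ we also have $\int_0^1\int_0^1\log(d+\theta(s-t))\,ds\,dt=\log d+O(1/d)$. Since $\ell_j-\ell_i\ge\theta(j-i)$, the errors over all pairs sum to $O(N\log N)$. The $N$ diagonal terms of $N^2\En(\tilde\mu_\ell)$ are $O(\log N)$ each. This proves (\ref{W1}).

For $i<j$, the ratio of $x_j-x_i=y_j-y_i+\theta(j-i)/N$ to $1+y_j-y_i$ lies between $\min(1,\theta)(j-i)/N$ and $\max(1,\theta)$. Hence (\ref{W2}) follows from the estimate on $Q_\theta$ and
\begin{equation}\label{Fact}
\sum_{i<j}\log\frac{N}{j-i}\le N\log\frac{N^N}{N!}\le N^2.\qedhere
\end{equation}
\end{proof}

\subsection{Potentials and energies}

\begin{lemma}\label{LemPot}
Let $\mu\in\K_\theta(\R)$.
\begin{enumerate}
\item The map $(\mu,z)\mapsto U^\mu(z)$ is finite and continuous on $\K_\theta(\R)\times\mathbb{C}$. The distributional Laplacian of $U^\mu$ is $-2\pi\mu$.
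\item For all $z$ we have $2U^\mu(z)\ge-\mu([-|z|,|z|])L(z)-\log4$.
\item As $|z|\to\infty$ we have $2U^\mu(z)/L(z)\to-\mu(\R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replacing $|z-y|$ by $\max(|z-y|,\epsilon)$ in (\ref{Pot}) changes $U^\mu(z)$ by at most $2\epsilon/\theta$. The new kernel is $\epsilon^{-1}$-Lipschitz in $z$, and as a function of $y$ it is continuous and vanishes at infinity. This gives joint continuity. On $\{|z|<R\}$, the function $U^\mu$ differs from the ordinary logarithmic potential of $\mu|_{[-2R,2R]}$ by a harmonic function, which gives the Laplacian.

Write $\langle z\rangle=\sqrt{1+|z|^2}$. For (2), use $|z-y|\le\langle z\rangle\langle y\rangle$ when $|y|\le|z|$, and $|z-y|\le2\langle y\rangle$ otherwise. This also gives the lower bound in (3).

For the upper bound, fix $R$. As $|z|\to\infty$, the kernel is $-\log\langle z\rangle+O(1)$ uniformly for $|y|\le R$. Since $\langle y\rangle\le\langle z\rangle+|z-y|$, it is at most $\log(2\langle z\rangle)+\log^+|z-y|^{-1}$ for every $y$, and the last term has $\mu$-integral at most $2/\theta$. Therefore $\limsup 2U^\mu/L\le-\mu([-R,R])+\mu(\R\setminus[-R,R])$. Now let $R\to\infty$.
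\end{proof}

By a {\em perturbation} we mean a signed measure with bounded density, compact support and total mass zero. We extend $U^\mu$ to signed measures by linearity, and write $\hat\eta(s)=\int e^{\ii sx}\eta(dx)$.

\begin{lemma}\label{LemD}
Let $\eta$ be a finite signed measure with bounded density. Then
\begin{equation}\label{Fourier}
D(\eta)=\int_0^\infty|\hat\eta(s)|^2\,\frac{ds}{s}.
\end{equation}
In particular, $D$ is convex, vanishes only at $0$, and is infinite if $\eta(\R)\ne0$. If $\nu$ is a perturbation, then $D(\nu)=\En(\nu)<\infty$ and
\begin{equation}\label{Expand}
D(\eta+\nu)=D(\eta)+2\int U^\eta d\nu+D(\nu).
\end{equation}
\end{lemma}
\begin{proof}
Plancherel's theorem gives
$$\int_\R\eta([x,x+t])^2dx=\frac1\pi\int_0^\infty|\hat\eta(s)|^2\,\frac{4\sin^2(st/2)}{s^2}\,ds.$$
Integrating against $t^{-2}dt$ and using $\int_0^\infty4\sin^2(st/2)t^{-2}dt=\pi s$, we get (\ref{Fourier}).

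For $u\ne0$, the integral $\int_0^S(\cos su-\cos s)\,ds/s=\int_{S|u|}^S(1-\cos v)\,dv/v$ is bounded in modulus by $2\big|\log|u|\big|$, and it tends to $\log|u|^{-1}$ as $S\to\infty$. As $\nu(\R)=0$, dominated convergence gives
$$\int\log\frac{\sqrt{1+x^2}}{|x-y|}\,\nu(dy)=\operatorname{Re}\int_0^\infty e^{-\ii sx}\hat\nu(s)\,\frac{ds}{s}.$$
The right side converges absolutely, because $\hat\nu(s)=O(s)$ and $\hat\nu$ is square integrable. Integrating against $\eta(dx)$ yields $\int U^\eta d\nu=\operatorname{Re}\int_0^\infty\overline{\hat\eta(s)}\hat\nu(s)\,ds/s$. This proves (\ref{Expand}), and the choice $\eta=\nu$ gives $D(\nu)=\En(\nu)$.
\end{proof}

If $\mu\in\K_\theta(\R)$ has compact support and $\nu$ is a perturbation, it follows that
\begin{equation}\label{Diff}
\En(\mu+\nu)-\En(\mu)=\int(U^\mu+U^{\mu+\nu})\,d\nu=2\int U^\mu d\nu+D(\nu).
\end{equation}

\begin{lemma}\label{LemImp}
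Let $\Delta$ be a closed interval, possibly bounded, and suppose that $\mu\in\K_\theta(\Delta)$ is not an equilibrium measure for $V$ on $\Delta$. Then there is a perturbation $\nu$, supported in the interior of $\Delta$, such that $\mu+\nu\in\K_\theta(\Delta)$ and $\int\Phi_V^\mu\,d\nu+D(\nu)<0$.
\end{lemma}
\begin{proof}
Condition (\ref{Eq}) fails, $\Phi_V^\mu$ is continuous, and $\sigma$ has no atoms. So there are compact intervals $B,B'$ in the interior of $\Delta$ with $\mu(B)>0$, $(\sigma-\mu)(B')>0$ and $\min_B\Phi_V^\mu>\max_{B'}\Phi_V^\mu$. Take
$$\nu=\epsilon\left(\frac{(\sigma-\mu)|_{B'}}{(\sigma-\mu)(B')}-\frac{\mu|_B}{\mu(B)}\right).$$
Then $\int\Phi_V^\mu d\nu$ is a negative multiple of $\epsilon$, while $D(\nu)=O(\epsilon^2)$. Any sufficiently small $\epsilon>0$ works.
\end{proof}

The next lemma explains the definition of $m_V$.

\begin{lemma}\label{LemStab}
Let $\Delta$ and $V$ be as in Theorem \ref{ThmEq}, and let $0<m\le m_V$. Let $\Delta^k$ be increasing closed intervals of length greater than $\theta$ with union $\Delta$. Let $V^k\ge\min(V,mL)$ be continuous functions converging to $V$ locally uniformly. If $\mu^k$ is an equilibrium measure of mass $m$ for $V^k$ on $\Delta^k$, then every vague limit point of $\mu^k$ is an equilibrium measure of mass $m$ for $V$ on $\Delta$.
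\end{lemma}
\begin{proof}
Pass to a subsequence with $\mu^k\to\mu$, and put $\sigma^k=\sigma|_{\Delta^k}$. By Lemma \ref{LemPot}, $\Phi_{V^k}^{\mu^k}\to\Phi_V^\mu$ locally uniformly. Each point of $\Supp(\mu)$ is a limit of points of $\Supp(\mu^k)$, and likewise for $\sigma-\mu$ and $\sigma^k-\mu^k$. Hence $\mu$ satisfies (\ref{Eq}). It remains to show that no mass is lost.

Fix a compact interval in $\Delta^1$ of length greater than $\theta$. It meets $\Supp(\sigma^k-\mu^k)$ for every $k$, and the functions $\Phi^{\mu^k}_{V^k}$ are uniformly bounded on it. By (\ref{Eq}) and Lemma \ref{LemPot}(2), there is a constant $A$, independent of $k$, such that
$$V^k(x)\le\mu^k([-|x|,|x|])L(x)+A\qquad\mbox{for }x\in\Supp(\mu^k).$$
Let $0<t<m$, and choose $r_k$ with $\mu^k([-r_k,r_k])=t$. Then $\Supp(\mu^k)\cap[-r_k,r_k]$ is contained in
$$B=\{x\in\Delta:\min(V(x),mL(x))\le tL(x)+A\}.$$
Since $t<m\le m_V$, we have $\sigma(B)<\infty$. Also $\mu^k([-R,R])\ge t-\sigma(B\setminus[-R,R])$ for all $k$ and $R$. Letting $k\to\infty$, then $R\to\infty$, then $t\to m$, we obtain $\mu(\R)\ge m$. The reverse inequality follows from vague convergence.
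\end{proof}

\subsection{Proof of Theorem \ref{ThmEq}}
The zero measure satisfies (\ref{Eq}) vacuously, and by Lemma \ref{LemD} the function $I_{V,0}$ is zero at $0$ and infinite elsewhere. This settles $m=0$. We assume $m>0$ and proceed in three steps.

If $\mu$ is an equilibrium measure of mass $m$, then both supports in (\ref{Eq}) are nonempty. So $C=\sup_{\Supp(\mu)}\Phi_V^\mu$ is finite, and $\Psi=\Phi_V^\mu-C$ satisfies
\begin{equation}\label{Sign}
\mu=0\mbox{ on }\{\Psi>0\},\qquad\mu=\sigma\mbox{ on }\{\Psi<0\}.
\end{equation}

{\bf \noindent Step 1.} We prove the existence criterion. Suppose that $\mu$ is an equilibrium measure of mass $m$. By (\ref{Sign}), the set $\Delta\cap\{\Psi<0\}$ has Lebesgue measure at most $\theta$. On the rest of $\Delta$ we have $V\ge C-2U^\mu=(m+o(1))L$ as $|x|\to\infty$, by Lemma \ref{LemPot}(3). Hence $m\le m_V$.

Conversely, let $m\le m_V$, and exhaust $\Delta$ by increasing compact intervals $\Delta^k$ of length greater than $\theta$. The measures of mass $m$ in $\K_\theta(\Delta^k)$ form a nonempty compact set. On this set $\En(\mu)+\int Vd\mu=\int(U^\mu-mL/2+V)\,d\mu$ is continuous, so it has a minimizer. By (\ref{Diff}) and Lemma \ref{LemImp}, the minimizer is an equilibrium measure on $\Delta^k$. Now apply Lemma \ref{LemStab} with $V^k=V$.

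\medskip
{\bf \noindent Step 2.} We prove uniqueness. Let $\mu,\mu'$ be equilibrium measures of mass $m$, with constants $C,C'$ and functions $\Psi,\Psi'$ as above. The continuous function
$$u=(2U^\mu-C)-(2U^{\mu'}-C')$$
on $\mathbb{C}$ has Laplacian $4\pi(\mu'-\mu)$, and it equals $\Psi-\Psi'$ on $\R$. The set $\{u>0\}\cap\R$ is covered by $\{\Psi>0\}$ and $\{\Psi'<0\}$. By (\ref{Sign}), $\mu\le\mu'$ on both of these. So $u$ is subharmonic on $\{u>0\}$, and by symmetry $-u$ is subharmonic on $\{u<0\}$. At zeros of $u$ the sub-mean inequality for $|u|$ is trivial. Thus $|u|$ is subharmonic on $\mathbb{C}$.

The masses agree, so $|u(z)|=o(\log|z|)$ by Lemma \ref{LemPot}(3). A subharmonic function on $\mathbb{C}$ with this growth is constant, by Liouville's theorem \cite[Section 2.3]{Ra}. Hence $u$ is constant and $\mu=\mu'$.

\medskip
{\bf \noindent Step 3.} We prove parts (2) and (3). By (\ref{Sign}), for $\mu\in\K_\theta(\Delta)$ we have
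$$\Psi\,d(\mu-\mu_{V,m})=\Psi^+d\mu+\Psi^-d(\sigma-\mu).$$
So the integral in (\ref{Rate}) is well defined in $[0,\infty]$, and it is convex and lower semicontinuous in $\mu$. On $\K_\theta(\Delta)$, vague convergence implies convergence of the mass of each compact interval. Hence $D(\mu-\mu_{V,m})$ is lower semicontinuous by Fatou's lemma. Part (2) now follows from Lemma \ref{LemD} and the compactness of $\K$.

For (3), note that $m_{V+f}=m_V$. The functional $I_{V,m}(\mu)+\theta\int fd\mu$ has a minimizer $\mu$, at which it is finite. So $\mu\in\K_\theta(\Delta)$ has mass $m$. If $\nu$ is a perturbation with $\mu+\nu\in\K_\theta(\Delta)$, then by (\ref{Expand}) replacing $\mu$ by $\mu+\nu$ changes the functional by
$$\theta\Big(2\int U^{\mu-\mu_{V,m}}d\nu+D(\nu)+\int(\Psi+f)\,d\nu\Big)=\theta\Big(\int\Phi_{V+f}^\mu\,d\nu+D(\nu)\Big).$$
By Lemma \ref{LemImp}, $\mu$ is an equilibrium measure for $V+f$. Step 2 gives $\mu=\mu_{V+f,m}$. \qed

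\section{LDP for $\mu_N$}\label{Section3}
Assumptions 1 and 2 are in force throughout this section.

\subsection{Proof of Theorems \ref{ThmMain} and \ref{ThmClass}}\label{Section3.1}
We first state the four lemmas on which the proofs rest. The first one identifies the possible limits of $\mu_N$, and is proved in Section \ref{Section3.2}.

\begin{lemma}\label{LemLocal}
If $\mu\in\K$ is not an equilibrium measure for $V$ on $\Delta$, then it has a neighborhood $\mathcal{U}$ with $\P_N(\mu_N\in\mathcal{U})\to0$.
\end{lemma}

The next two bound the mass that remains at finite distance. They are proved in Section \ref{Section3.3}.

\begin{lemma}\label{LemKeep}
If $0<s<\um$, then
$$\lim_{R\to\infty}\limsup_{N\to\infty}N^{-2}\log\P_N\big(\mu_N([-R,R])<s\big)=-\infty.$$
\end{lemma}

\begin{lemma}\label{LemLose}
Assume (\ref{Slow}), and let $0\le t<s$. Suppose that along a subsequence there are $z_N\in\Delta_N$ with $|z_N|\to\infty$ and $V_N(z_N)\le tL(z_N)$. Then, for every $R>0$, we have $\P_N(\mu_N((-R,R))>s)\to0$ along this subsequence.
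\end{lemma}

The last one shows that two independent samples cannot retain different masses. It is proved in Section \ref{Section3.4}.

\begin{lemma}\label{LemSwap}
Suppose that $\theta$ is rational or that (\ref{Osc}) holds. Let $\mu,\mu'\in\K_\theta(\Delta)$ have different masses, and let $K>0$. Then $(\mu,\mu')$ has a neighborhood $\mathcal{U}$ in $\K\times\K$ such that, for all large $N$,
$$(\P_N\otimes\P_N)\big((\mu_\ell,\mu_{\ell'})\in\mathcal{U}\big)\le e^{-KN^2}.$$
\end{lemma}

For $f\in C_c(\R)$, let $\P_N^f$ be the ensemble with potential $V_N+f$. It satisfies Assumption 2 and has the same values of $\um$ and $m_V$. By a {\em limit law} we mean a subsequential weak limit of the laws of $\mu_N$ on the compact space $\K$. Lemma \ref{LemLocal} and Theorem \ref{ThmEq} show that each limit law under $\P_N^f$ is supported on $\{\mu_{V+f,m}:0\le m\le m_V\}$. The set $\{\mu:\mu([-R,R])<s\}$ is open, so Lemma \ref{LemKeep} improves this to the following statement:
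\begin{equation}\label{Limits}
\mbox{each limit law under $\P_N^f$ is concentrated on }\{\mu_{V+f,m}:\um\le m\le m_V\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{ThmMain}] There are two steps.

\medskip
{\bf \noindent Step 1.} Suppose that, along a given subsequence and for some $m\le m_V$,
\begin{equation}\label{LLN}
\mu_N\to\mu_{V+f,m}\mbox{ in probability under $\P_N^f$, for every }f\in C_c(\R).
\end{equation}
We show that the LDP on $\K$ with rate function $I_{V,m}$ holds along this subsequence.

Let $P(f)=\min_\mu\big(I_{V,m}(\mu)+\theta\int fd\mu\big)$, and fix $f,g\in C_c(\R)$. The function $s\mapsto P(f+sg)$ is concave and Lipschitz. By Theorem \ref{ThmEq}(3), it has the supergradient $\theta\int g\,d\mu_{V+f+sg,m}$ at $s$. The minimizer $\mu_{V+f+sg,m}$ is continuous in $s$, because it is unique, $\K$ is compact, and limits of minimizers are minimizers by lower semicontinuity. Hence the supergradient is the derivative, and $P$ is Gateaux differentiable.

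Differentiating in $s$, and then using (\ref{LLN}), bounded convergence and $P(0)=0$, we get
$$\frac1{N^2}\log\E\,e^{-\theta N^2\int fd\mu_N}=-\theta\int_0^1\E^{sf}_N\Big[\int fd\mu_N\Big]ds\ \longrightarrow\ -\theta\int_0^1\!\!\int f\,d\mu_{V+sf,m}\,ds=-P(f),$$
where $\E_N^{sf}$ denotes expectation under $\P_N^{sf}$.

We now use \cite[Corollary 4.6.14]{DeZ}. It states that an exponentially tight family on a locally convex Hausdorff space, whose limiting logarithmic moment generating function is finite and Gateaux differentiable, satisfies the LDP with the Legendre transform of that function as good rate function. We take the space of finite signed measures with the topology induced by $C_c(\R)$. Our laws are carried by the compact subset $\K$. The limit just computed is the Legendre transform of $I_{V,m}$ at $-\theta f$. Since $I_{V,m}$ is convex and lower semicontinuous, it equals its double transform. This proves the claim.

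\medskip
{\bf \noindent Step 2.} If $\um=m_V$, then (\ref{Limits}) gives (\ref{LLN}) along the full sequence, and the LDP on $\K$ follows. If $m=1$, then $I_{V,1}$ is infinite outside $\M(\R)$, and on $\M(\R)$ the vague and weak topologies agree. So the LDP restricts to $\M(\R)$ by \cite[Lemma 4.1.5(b)]{DeZ}, with the same compact level sets.

Case (a) follows from $\um\le m_V\le1$. In case (b), let $c$ be the stated lower limit. For large $N$ and $R$ we have $\Delta_N\setminus[-R,R]\subseteq\Delta$, so every $t\in[0,1]$ with $t<c$ belongs to the set in (\ref{um}). If $t>c$, uniform continuity gives infinitely many disjoint unit intervals in $\Delta$ on which $V<tL$. So such a $t$ does not belong to the set in (\ref{mV}). Together with $\um\le m_V$, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmClass}] We take the three parts in order.

\medskip
{\bf \noindent Step 1.} Let $\E\mu_N\to\bar\mu$ along a subsequence, and put $m=\bar\mu(\R)$. Fix $f\in C_c(\R)$. Take any further subsequence along which the laws of $\mu_N$ under $\P_N$ and $\P_N^f$ converge, say to $\Pi$ and $\Pi^f$. We have $d\P_N^f/d\P_N\le e^{2\theta\|f\|_\infty N^2}$. Lemma \ref{LemSwap} with $K>2\theta\|f\|_\infty$ therefore shows that the support of $\Pi\otimes\Pi^f$ contains only pairs of equal mass. Thus all measures in the supports of $\Pi$ and $\Pi^f$ have one common mass. It equals $m$, since $\bar\mu=\int\mu\,\Pi(d\mu)$.

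By (\ref{Limits}), $m\in[\um,m_V]$ and $\Pi^f$ is the point mass at $\mu_{V+f,m}$. So (\ref{LLN}) holds along the original subsequence, which proves part (1).

\medskip
{\bf \noindent Step 2.} Fix $m\in[0,m_V]$ and finite $a_N,b_N$ satisfying Assumption 1 for the given $\Delta$. Let $\chi_k\in C_c(\R)$ take values in $[0,1]$ and equal $1$ on $[-k,k]$. The potential $V^k=\chi_kV+(1-\chi_k)mL$ is uniformly continuous. By Theorem \ref{ThmMain}(b), for fixed $k$ its empirical measures converge in probability to $\mu_{V^k,m}$. Moreover, $\mu_{V^k,m}\to\mu_{V,m}$ as $k\to\infty$. This is trivial if $m=0$, and otherwise follows from Lemma \ref{LemStab} and uniqueness.

Take $V_N=V^{k(N)}$ with $k(N)\to\infty$ sufficiently slowly. Then Assumption 2 and (\ref{Osc}) hold, and $\mu_N\to\mu_{V,m}$ in probability. This proves part (2).

\medskip
{\bf \noindent Step 3.} If $\um=1$, part (3) follows from Theorem \ref{ThmMain}. Suppose that $\um<1$. By (\ref{um}), along some subsequence there are $z_N\in\Delta_N$ with $|z_N|\to\infty$ and $\limsup V_N(z_N)/L(z_N)\le\um$. We may assume that $\E\mu_N$ converges along it. The sets $\{\mu:\mu((-R,R))>s\}$ are open, so Lemma \ref{LemLose} shows that the corresponding $m$ in part (1) is at most $\um$. Hence $m=\um$.

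An LDP on $\M(\R)$ with a good rate function would, by contraction, give an LDP on $\K$ whose rate function is infinite at $\mu_{V,\um}$. By uniqueness of the rate function along our subsequence, this is impossible.
\end{proof}

\subsection{Local equilibrium}\label{Section3.2}
\begin{proof}[Proof of Lemma \ref{LemLocal}]
Since $\tilde\mu_\ell\in\K_\theta(\Delta_N)$, every vague limit of measures $\mu_\ell$ with $N\to\infty$ lies in $\K_\theta(\Delta)$. So if $\mu\notin\K_\theta(\Delta)$, some neighborhood of $\mu$ has probability zero for all large $N$. We may thus assume that $\mu\in\K_\theta(\Delta)$.

\medskip
{\bf \noindent Step 1.} We reduce the lemma to a deterministic statement. Take $\nu$ from Lemma \ref{LemImp}, and a compact interval $[u,v]$ in the interior of $\Delta$ that contains its support. Define $c>0$ by
$$2c=-\theta\Big(\int\Phi_V^\mu\,d\nu+D(\nu)\Big).$$
Call $\ell\in\mathbb{W}_N$ {\em improvable} if there is $\hat\ell\in\mathbb{W}_N$ with $W_N(\hat\ell)\ge e^{cN^2}W_N(\ell)$ and with $\hat\ell_i=\ell_i$ whenever $x_i\notin[u,v]$. A given $\hat\ell$ can serve at most $((v-u)N+2)^N$ configurations $\ell$. So the improvable configurations have total probability at most $e^{-cN^2+O(N\log N)}$.

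It is therefore enough to find $\mathcal{U}$ such that, for large $N$, every $\ell$ with $\mu_\ell\in\mathcal{U}$ is improvable. As $\K$ is metrizable, this follows once we show that if $\ell=\ell^{(N)}$ satisfies $\mu_\ell\to\mu$ along a subsequence, then $\ell$ is eventually improvable.

\medskip
{\bf \noindent Step 2.} We construct $\hat\ell$ for such a sequence. Let $r+1,\dots,r+n$ be the indices $i$ with $x_i\in[u,v]$. Then $n/N\to M:=\mu([u,v])>0$. Let $w:(0,M]\to[u,v]$ be the quantile function of $(\mu+\nu)|_{[u,v]}$. Since $\mu+\nu\le\sigma$, the function $w(s)-\theta s$ is nondecreasing and takes values in $[u,v-\theta M]$. For $1\le j\le n$, put $s_j=Mj/n$ and
$$k_j=\lfloor N(w(s_j)-\theta s_j)-r\theta\rfloor.$$
Then
$$uN-r\theta-1\le k_1\le\cdots\le k_n\le vN-(r+n)\theta+o(N).$$
Set $\lambda_0=a_N$ and $\lambda_{N+1}=b_N$. For large $N$ we have
$$\lambda_r\le uN-r\theta+\theta,\qquad\lambda_{r+n+1}\ge vN-(r+n)\theta.$$
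These bounds follow from the choice of $r$ and $n$, and from $a<u$ and $v<b+\theta$ in the cases $r=0$ and $r+n=N$.

Let $\hat\lambda_{r+j}$ be the point of $[\lambda_r,\lambda_{r+n+1}]$ closest to $k_j$, and leave the other $\lambda_i$ unchanged. This defines $\hat\ell\in\mathbb{W}_N$. The last two displays give $\hat\lambda_{r+j}=k_j+o(N)$, and so $\hat\ell_{r+j}/N=w(s_j)+o(1)$, uniformly in $j$.

Consequently, $\mu_{\hat\ell}-\mu_\ell$ and $\nu_N:=\tilde\mu_{\hat\ell}-\tilde\mu_\ell$ are eventually supported in $[u-1,v+1]$, have total variation at most $2$, and converge weakly to $\nu$. By (\ref{W1}) and (\ref{Diff}),
$$\frac1{N^2}\log\frac{W_N(\hat\ell)}{W_N(\ell)}=-\theta\int\big(U^{\tilde\mu_\ell}+U^{\tilde\mu_{\hat\ell}}\big)\,d\nu_N-\theta\int V_N\,d(\mu_{\hat\ell}-\mu_\ell)+o(1).$$
By Lemma \ref{LemPot}(1), the first integrand converges to $U^\mu+U^{\mu+\nu}$ uniformly on $[u-1,v+1]$. So the right side tends to $2c$, and $\ell$ is eventually improvable.
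\end{proof}

\subsection{Bounds on the retained mass}\label{Section3.3}
\begin{proof}[Proof of Lemma \ref{LemKeep}]
Choose $\epsilon>0$ with $t:=s+2\epsilon<\um$, and set $k=\lfloor(s+\epsilon)N\rfloor$. Below, $C$ denotes constants independent of $N$, $R$ and $\ell$. By (\ref{um}) and Assumption 2, for large $N$ all particles satisfy
\begin{equation}\label{VLow}
V_N(x_i)\ge2t\log(1+|y_i|)-C.
\end{equation}

Given $\ell$, choose a set $J$ of $k$ consecutive indices with the following properties: $|y_i|\le|y_j|$ for $i\in J$ and $j\notin J$, $y_j\le0$ for $j$ to the left of $J$, and $y_j\ge0$ for $j$ to the right of $J$. To obtain it, start at the position of $0$ in the ordered list $y_1,\dots,y_N$, and repeatedly add an adjacent index with the smallest $|y_i|$.

Let $c_N$ be the integer in $[a_N,b_N]$ closest to $0$, so that $c_N=O(N)$. Replacing $\lambda_i$ by $c_N$ for all $i\in J$ gives a configuration $\hat\ell\in\mathbb{W}_N$. For $i,i'\in J$ and $j\notin J$ we have
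$$1+|y_i-y_{i'}|\le(1+|y_i|)(1+|y_{i'}|),\qquad1+|y_i-y_j|\le2(1+|y_j|)\le C(1+|c_N/N-y_j|).$$
The moved particles of $\hat\ell/N$ lie in a fixed compact set. Hence (\ref{W2}) and (\ref{VLow}) give
$$W_N(\ell)\le e^{CN^2}W_N(\hat\ell)\prod_{i\in J}(1+|y_i|)^{2\theta(k-tN)}\le e^{CN^2}W_N(\hat\ell)\prod_{i\in J}(1+|y_i|)^{-2\theta\epsilon N}.$$

Let $R>\theta$. If $\mu_\ell([-R,R])<s$, then at least $\epsilon N-1$ indices in $J$ have $|y_i|\ge R-\theta$. For large $N$ the last product is then at most
$$(1+R-\theta)^{-(2\theta\epsilon N-2)(\epsilon N-1)}\prod_{i\in J}(1+|y_i|)^{-2}.$$
The configuration $\ell$ is determined by $\hat\ell$, $J$ and $(\lambda_i)_{i\in J}$. There are at most $N$ choices of $J$, and $\sum_{\lambda\in\Z}(1+|\lambda|/N)^{-2}\le CN$. Summing over $\ell$ and dividing by $Z_N$, we get
$$\limsup_{N\to\infty}N^{-2}\log\P_N\big(\mu_N([-R,R])<s\big)\le C-2\theta\epsilon^2\log(1+R-\theta).\qedhere$$
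\end{proof}

\begin{proof}[Proof of Lemma \ref{LemLose}]
Let $\epsilon=(s-t)/2$ and $k=\lfloor\epsilon N\rfloor$. Constants $C$ may now depend on $R$. By (\ref{Slow}), we may replace $V_N(x_i)$ by $V_N(y_i)$ in (\ref{W2}). The resulting expression is symmetric in $y_1,\dots,y_N$.

Let $\xi$ be uniform on the points of $N^{-1}\Z$ between $z_N/3$ and $2z_N/3$. For large $N$ we have $N\xi\in[a_N,b_N]$, and (\ref{Slow}) gives $V_N(\xi)\le2t\log|z_N|+C$. In addition,
\begin{equation}\label{Avg}
\E\log(1+|\xi-y|)\ge\log\max(|z_N|,|y|)-C\qquad\mbox{for all }y\in\R.
\end{equation}
For $|y|\ge|z_N|$, this holds because $|\xi-y|\ge|y|/3$. For $|y|<|z_N|$, it holds because the event $1+|\xi-y|\le\rho|z_N|$ has probability at most $C\rho$ for every $\rho>0$.

Suppose that $\mu_\ell((-R,R))>s$. Select $k$ indices with $|x_i|<R$, replace their $y_i$ by independent copies of $\xi$, and reorder. This gives a random $\hat\ell\in\mathbb{W}_N$. By (\ref{Avg}), the term $\log(1+|y_i-y_j|)$ of each pair decreases by at most $C$ in expectation. There are at least $k(sN-k)$ pairs made of a selected index and an unselected index with $|x_j|<R$. For these, the term increases by at least $\log|z_N|-C$ in expectation. So some realization of $\hat\ell$ satisfies
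$$\log\frac{W_N(\hat\ell)}{W_N(\ell)}\ge2\theta k(sN-k-tN)\log|z_N|-CN^2\ge2\theta\epsilon kN\log|z_N|-CN^2.$$
Each $\hat\ell$ arises from at most $2^N(CN)^N$ configurations $\ell$. Since $|z_N|\to\infty$, summing over $\ell$ proves the lemma.
\end{proof}

\subsection{Exchanging particles between two samples}\label{Section3.4}
\begin{proof}[Proof of Lemma \ref{LemSwap}] The proof has three steps.

\medskip
{\bf \noindent Step 1.} We express the event through distribution functions. Write $|\mu(\R)-\mu'(\R)|=10\delta$. Choose $R>0$ with $(\mu+\mu')(\{|x|\ge R\})<\delta$, and let $S>R$, to be fixed at the end. For a pair $(\ell,\ell')$, set
$$h(x)=(\tilde\mu_\ell-\tilde\mu_{\ell'})((-\infty,x]).$$
The measures $\mu,\mu'$ have no atoms. So there is a neighborhood $\mathcal{U}$, depending on $S$, with the following property. For large $N$, if $(\mu_\ell,\mu_{\ell'})\in\mathcal{U}$, then $|h(R)-h(-R)|>8\delta$, and $h$ oscillates by less than $\delta$ on each of $[-S,-R]$ and $[R,S]$.

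For $n\in\Z$, let $\mathcal{A}_n$ be the set of pairs for which $h-n/N\ge2\delta$ on one of these two intervals and $h-n/N\le-2\delta$ on the other. Let $q$ be the denominator of $\theta$ if $\theta$ is rational, and let $q=1$ otherwise. For large $N$, a pair as above lies in $\mathcal{A}_n$, where $n$ is a multiple of $q$ closest to $N(h(R)+h(-R))/2$. Here $|n|<N$, since $|h|\le1$.

Interchanging $\ell$ and $\ell'$ maps $\mathcal{A}_n$ onto $\mathcal{A}_{-n}$. It thus suffices to bound the probability of $\mathcal{A}_n$ uniformly over multiples $n$ of $q$ with $0\le n<N$.

\medskip
{\bf \noindent Step 2.} We define the exchange. Write $n\theta=d+\epsilon$, with an integer $d\ge0$ and $\epsilon\in[0,1)$. Note that $\epsilon=0$ if $\theta$ is rational. For $1\le j\le N-n$, put
$$\hat\lambda_{j+n}=\max(\lambda_{j+n},\lambda'_j-d),\qquad\hat\lambda'_j=\min(\lambda'_j,\lambda_{j+n}+d),$$
and leave the other coordinates unchanged. Both new sequences are nondecreasing, and they stay in $[a_N,b_N]$ because $d\ge0$. So they define $\hat\ell,\hat\ell'\in\mathbb{W}_N$. In terms of positions,
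\begin{equation}\label{Swap}
\hat\ell_{j+n}=\max(\ell_{j+n},\ell'_j+\epsilon),\qquad\hat\ell'_j+\epsilon=\min(\ell_{j+n},\ell'_j+\epsilon).
\end{equation}
Each pair $(\ell_{j+n},\ell_j'+\epsilon)$ is either kept or swapped. Hence the map $(\ell,\ell')\mapsto(\hat\ell,\hat\ell')$ is at most $2^N$-to-one. Also, the $2N$ new positions can be matched with the old ones so that each moves by at most $\epsilon$. Therefore
\begin{equation}\label{PotChange}
\Big|\int V_N\,d(\mu_{\hat\ell}+\mu_{\hat\ell'}-\mu_\ell-\mu_{\ell'})\Big|\le2\omega,
\end{equation}
where $\omega=0$ if $\theta$ is rational, and $\omega$ is the supremum in (\ref{Osc}) otherwise.

\medskip
{\bf \noindent Step 3.} We compute the change in energy. Let $\rho=\tilde\mu_\ell$, and let $\rho'$ be $\tilde\mu_{\ell'}$ translated by $\epsilon/N$. Let $F,F'$ be their distribution functions. Define $\rho_*,\rho_*',F_*,F_*'$ in the same way from $\hat\ell,\hat\ell'$.

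The quantile function of $\rho$ takes the value $(\ell_i+\theta s)/N$ at $(i-1+s)/N$, for $0<s\le1$. So (\ref{Swap}) takes the maximum and the minimum of two quantile functions whose arguments are offset by $n/N$. Inverting them, we find
$$F_*=\min(F,F'+n/N),\qquad F_*'=\max(F',F-n/N).$$
With $g=F-F'-n/N$, this says that $\rho_*+\rho_*'=\rho+\rho'$ and $F_*-F_*'-n/N=-|g|$.

By Lemma \ref{LemD}, $\En(\rho)+\En(\rho')=\frac12\En(\rho+\rho')+\frac12D(\rho-\rho')$, and likewise for $\rho_*,\rho_*'$. Using (\ref{Dir}), we obtain
\begin{align*}
\En(\rho)+\En(\rho')-\En(\rho_*)-\En(\rho_*')&=\frac12\iint_{x<y}\frac{(g(y)-g(x))^2-(|g(y)|-|g(x)|)^2}{(y-x)^2}\,dx\,dy\\
&=2\iint_{x<y}\frac{\max(-g(x)g(y),0)}{(y-x)^2}\,dx\,dy.
\end{align*}
The function $g$ differs from $h-n/N$ by at most $1/(\theta N)$. So on $\mathcal{A}_n$, for large $N$, we have $-g(x)g(y)\ge\delta^2$ when $x\in[-S,-R]$ and $y\in[R,S]$. The last display is therefore at least
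$$\Gamma_S:=2\delta^2\log\frac{(R+S)^2}{4RS}.$$
Since $\En$ is translation invariant, (\ref{W1}) and (\ref{PotChange}) give
$$W_N(\ell)W_N(\ell')\le W_N(\hat\ell)W_N(\hat\ell')\exp\big(-\theta N^2(\Gamma_S-2\omega)+O(N\log N)\big)\quad\mbox{on }\mathcal{A}_n.$$
Summing over $\mathcal{A}_n$ and over $n$, we see that the probability in the lemma is at most $\exp(-\theta N^2(\Gamma_S-2\omega)+O(N\log N))$. As $\Gamma_S\to\infty$ when $S\to\infty$, we can choose $S$ with $\theta(\Gamma_S-2\omega)>K$.
\end{proof}

\section{Applications}\label{Section4}

\subsection{Discrete Cauchy ensembles}
Let $V_N=V=cL$ with $0<c\le1$, and suppose that Assumption 1 holds with $\Delta=\R$. The partition functions are finite if $a_N,b_N$ are finite, and also if $c=1$ and $\theta>1/2$. The case $c=1$, $-a_N=b_N=\infty$ is the discrete Cauchy ensemble of \cite[Section 4.2]{DZ}. Its equilibrium measure is identified there for $\theta\le\pi$, and the case $\theta>\pi$ is left as a question.

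\begin{corollary}\label{CorCauchy}
In the above setting, suppose that $Z_N<\infty$ for all $N$. Then the laws of $\mu_N$ satisfy an LDP on $\K$ with speed $N^2$ and good rate function $I_{V,c}$. If $c\theta\le\pi$, then $\mu_{V,c}$ has density $c/(\pi(1+x^2))$. If $c\theta>\pi$, then it has density
\begin{equation}\label{CauchyDens}
\phi(x)=\begin{cases}\dfrac1\theta&\mbox{for }|x|\le r,\\[3mm] \dfrac1\theta\left(1-\dfrac{|x|\sqrt{x^2-r^2}}{1+x^2}\right)&\mbox{for }|x|>r,\end{cases}\qquad\mbox{where }r=\sqrt{\frac{c^2\theta^2}{\pi^2}-1}.
\end{equation}
\end{corollary}
\begin{proof}
The LDP is Theorem \ref{ThmMain}(b). By Theorem \ref{ThmEq}, it remains to check that the stated measure $\mu$ has mass $c$ and satisfies (\ref{Eq}). If $c\theta\le\pi$, then $\mu\le\sigma$ and $2U^\mu+cL$ is constant on $\R$, so we are done.

Let $c\theta>\pi$, and note that $0\le\phi\le\theta^{-1}$ and $\phi(x)=O(x^{-2})$. On the upper half-plane, take the branch of $\sqrt{r^2-z^2}$ that is positive on the imaginary axis, and put
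$$G(z)=\frac{cz}{1+z^2}-\frac{\pi}{\theta}\left(\ii+\frac{z\sqrt{r^2-z^2}}{1+z^2}\right).$$
The poles at $\ii$ cancel, because $\pi\sqrt{1+r^2}=c\theta$. Thus $G$ is holomorphic, extends continuously to $\R$, and satisfies $G(z)=c/z+O(|z|^{-2})$ at infinity. On $\R$ we have $\operatorname{Im}G=-\pi\phi$. The Poisson formula then gives $G(z)=\int\phi(x)(z-x)^{-1}dx$, and so $\mu(\R)=c$. Moreover,
$$\frac{d}{dx}\Phi_V^\mu(x)=-2\operatorname{Re}G(x)+\frac{2cx}{1+x^2}=\frac{2\pi}{\theta}\cdot\frac{x\sqrt{\max(r^2-x^2,0)}}{1+x^2}.$$
Hence the even function $\Phi_V^\mu$ attains its maximum at every point of $\{|x|\ge r\}=\Supp(\sigma-\mu)$. This is (\ref{Eq}).
\end{proof}

\subsection{Potentials below weak confinement}
Let $\theta>1/2$, $-a_N=b_N=\infty$, and
$$V_N=V=L-L^\alpha,\qquad0<\alpha<1.$$
This potential satisfies (\ref{Sub}) but not (\ref{Weak}). Put $p=1/(1-\alpha)$ and $\gamma=1/(2\theta)\in(0,1)$. Let $\zeta(s,u)=\sum_{n\ge0}(n+u)^{-s}$ be the Hurwitz zeta function.

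\begin{corollary}\label{CorSub}
In the above setting, the laws of $\mu_N$ satisfy an LDP on $\M(\R)$ with speed $N^2$ and good rate function $I_{V,1}$. In addition, the following statements hold.
\begin{enumerate}
\item As $N\to\infty$,
$$\log Z_N=O(N^2)+\begin{cases}0&\mbox{if }\alpha<1/2,\\ (\theta/4)\,N^2\log N&\mbox{if }\alpha=1/2,\\ \theta(1-\alpha)\alpha^{p-1}\zeta(p-1,1-\gamma)\,N^p&\mbox{if }\alpha>1/2.\end{cases}$$
\item If $\alpha\ge1/2$, then $E_V$ is unbounded below on the compactly supported probability measures in $\K_\theta(\R)$.
\item Let $\alpha>1/2$, fix $k\ge1$, and let $M_k$ be the $k$-th largest of $|\ell_1|,\dots,|\ell_N|$. Then
$$N^{-p}\log M_k\to\frac12\left(\frac{\alpha}{k-\gamma}\right)^p\quad\mbox{in probability.}$$
\end{enumerate}
\end{corollary}
\begin{proof}
Step 1 below shows in particular that $Z_N<\infty$, so the LDP is Theorem \ref{ThmMain}(a). For $1\le k\le N$ and $t\ge0$, let
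$$\varphi_k(t)=\theta\big(Nt^\alpha-(k-\gamma)t\big).$$
This function varies by $O(N)$ on each unit interval. It is maximal at $\tau_k=(\alpha N/(k-\gamma))^p$, where
$$\varphi_k(\tau_k)=\theta(1-\alpha)\alpha^{p-1}N^p(k-\gamma)^{1-p}.$$
Summing over $k$, we see that part (1) follows from
\begin{equation}\label{Trop}
\log Z_N=\sum_{k=1}^N\varphi_k(\tau_k)+O(N^2).
\end{equation}

{\bf \noindent Step 1.} We prove the upper bound in (\ref{Trop}), and part (3). Let $t_1\ge\cdots\ge t_N$ be the numbers $2\log(1+|y_i|)$ in decreasing order. The particle corresponding to $t_k$ has $V(x_i)=t_k-t_k^\alpha+O(1)$. Since $1+|y-y'|\le2\max(1+|y|,1+|y'|)$, estimate (\ref{W2}) gives
$$W_N(\ell)\le e^{CN^2}\prod_{k=1}^Ne^{\theta(Nt_k^\alpha-kt_k)}=e^{CN^2}\prod_{k=1}^Ne^{\varphi_k(t_k)-t_k/2}.$$
At most $CNe^{j/2}$ points $y\in N^{-1}\Z$ have $2\log(1+|y|)\in[j,j+1]$. Therefore
\begin{equation}\label{TropUp}
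Z_N\le e^{CN^2}\prod_{k=1}^N\ \sum_{j\ge0}e^{\varphi_k(j)}.
\end{equation}
For $j\ge CN^p$ we have $\varphi_k(j)\le-\theta(1-\gamma)j/2$. So the $k$-th sum is at most $CN^pe^{\varphi_k(\tau_k)}$, which gives the upper bound.

Now fix $k$ and $\epsilon>0$. The total weight of configurations with $|t_k/\tau_k-1|>\epsilon$ obeys (\ref{TropUp}) for large $N$, with the $k$-th sum restricted to $|j/\tau_k-1|>\epsilon/2$. The function $N^{-p}\varphi_k(N^pv)=\theta(v^\alpha-(k-\gamma)v)$ is strictly concave and independent of $N$. So the restricted sum is at most $CN^pe^{\varphi_k(\tau_k)-\kappa N^p}$ for some $\kappa>0$. If $\alpha>1/2$, then $p>2$, and the lower bound in (\ref{Trop}) gives $t_k/\tau_k\to1$ in probability. When $t_k\ge\tau_k/2$ we have $\log M_k=t_k/2+O(\log N)$, and part (3) follows.

\medskip
{\bf \noindent Step 2.} We prove the lower bound in (\ref{Trop}), and part (2). Consider the configurations in which, for each $k$, the $k$-th largest $y_i$ lies in
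$$B_k=4e^{\tau_k/2}\cdot\left[2-\frac kN,\ 2-\frac{k-1/2}{N}\right].$$
The interval $B_k$ contains at least $e^{\tau_k/2}$ points of $N^{-1}\Z$. For $k<j$ we have $\tau_j\le\tau_k$, so $B_k$ lies to the right of $B_j$ at distance at least $e^{\tau_k/2}(j-k)/N$. Also $t_k=\tau_k+O(1)$. By (\ref{W2}) and (\ref{Fact}), each such configuration satisfies
\begin{equation}\label{TropLow}
\log W_N(\ell)\ge\theta\sum_{k=1}^N(N\tau_k^\alpha-k\tau_k)-CN^2.
\end{equation}
There are at least $\prod_ke^{\tau_k/2}$ of them, and $\theta\gamma=1/2$. This proves the lower bound.

Finally, (\ref{TropLow}) remains valid if $\tau_k$ is replaced throughout by $(\alpha N/k)^p$. Its right side then equals $\theta(1-\alpha)\alpha^{p-1}N^p\sum_{k\le N}k^{1-p}-CN^2$. For $\alpha\ge1/2$, this gives configurations with $N^{-2}\log W_N(\ell)\to\infty$. By (\ref{W1}) and the uniform continuity of $V$, they satisfy $E_V(\tilde\mu_\ell)\to-\infty$, which is part (2).
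\end{proof}

\end{document}
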